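# LookBack: Competing End to End with Complete-Information Tree Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree verifiers for speculative decoding maximize the acceptance length of one round. We study the expected number of target passes over a whole response. Our benchmark, OPT, is the best lossless decoder that uses a given draft-tree generator and knows the entire target. On balanced binary Greedy trees of depth $D$, UniVer and even the globally optimal per-round verifier can need $\Omega(D)\cdot\mathrm{OPT}$ passes. Every streaming verifier that sees only scored nodes needs $\Omega(\sqrt D)\cdot\mathrm{OPT}$ passes on some target.

We introduce LookBack, a lossless decoder that draws $K$ chains from a mixture of the generator's trees at the last $D$ positions. For every target and every generator with depth at most $D$ and at most $L$ leaves, its ratio to OPT is $O(1+\log(LD)/\log(K+1))$. If $K\to\infty$ and $\log(LD)/\log K$ tends to a non-integer $\lambda>1$, the ratio is at most $\lceil\lambda\rceil+o(1)$. For $D\ge\max\{4,2\lambda\}$, this is optimal in the worst case at that budget. When generator and decoder both have $B$ nodes, $D\to\infty$ and $D\le B^{1/3-\varepsilon}$, the optimal worst-case ratio tends to exactly 2. If the generator reads no target features and the vocabulary $\Sigma$ satisfies $\log(D|\Sigma|)=o(\log B)$, a variant with longer chains needs only $(1+o(1))(\mathrm{OPT}+1)$ passes. Draft-side computation is not charged.

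## 1 Introduction

Speculative decoding [1, 2] emits several tokens per forward pass of a target model while preserving its distribution. Verification has been improved across sibling drafts [3, 4] and along draft paths [5, 6]. UniVer [7] combines the two through conditional optimal transport (OT).

Weng, Hu and Yairi [7] also show that UniVer falls short of a *global joint-OT optimum*, which may use the target's probabilities outside the tree. They ask how to construct a better verifier at an affordable cost, and how to design sampling, topology and verification together. Their optimum concerns one round. A verifier also decides where the next tree starts, and this choice affects all later rounds.

We therefore ask: *how many target passes can complete information save over a whole response, and can a decoder without it keep up?* Two difficulties arise. The best stopping point may depend on rows that nobody has scored. Moreover, a tree rooted a few tokens earlier can be far better than a fresh one. Branching through easy tokens creates many usable paths, and a later hard stretch can draw on all of them. Accepting the whole easy stretch leaves only one.

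LookBack avoids having to choose the right root. It mixes the continuations that all recent roots would have proposed, and it spends its node budget on independent chains from this mixture. The analysis assumes nothing about the target or the quality of the drafter.

Our results are as follows.

- **Limits of verification alone.** On binary Greedy trees, the global joint-OT optimum can be $\Omega(D)$ times slower than another verifier on the same trees. Every streaming on-tree verifier has worst-case ratio $\Omega(\sqrt D)$, even with memory across rounds (Theorem 6).
- **A decoder for every generator.** At the generator's own node budget $B$, LookBack is within a factor $O(1/\varepsilon)$ of OPT whenever $D\le B^{1-\varepsilon}$. Hybrid sampling, dynamic trees and drafters that read target features are all covered (Theorem 2, Corollary 4).
- **Sharp constants.** A lower bound for all on-tree decoders gives the exact limiting ratios $\lceil\lambda\rceil$ and 2 in the regimes stated in the abstract (Corollary 4). Without target features, and with $\log(D|\Sigma|)=o(\log B)$, a variant removes the first-order gap on long responses (Theorem 5).

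## 2 Preliminaries

### 2.1 Decoders and Target Passes

Let $\Sigma$ be a finite vocabulary. A target assigns to every string $v$ a row $P(\cdot\mid v)$, and possibly hidden features. Together these form the *record* of $v$, which is obtained by *scoring* $v$. We write $P(u\mid v)$ for the probability of continuing $v$ by the string $u$. Responses have a fixed length $n$.

A *decoder* works in passes. Each pass scores a set of strings, and the set scored so far must stay closed under prefixes. The decoder finally outputs $Y\in\Sigma^n$, all of whose proper prefixes must have been scored. It is *lossless* if $Y\sim P$. Its cost $N$ is the number of passes. It has *budget* $B$ if no pass scores more than $B$ strings.

A decoder is *on-tree* if it is lossless for every target and depends on the target only through records it has scored.

### 2.2 Tree Generators and the Benchmark

**Generators.** A generator assigns to each root $v$ a random draft tree $T$, that is, a prefix-closed set of continuations of $v$. Its trees have depth at most $D\ge1$ and at most $L$ leaves. The law of $T$ may depend on $v$ and on the records of the proper prefixes of $v$, as in EAGLE and EAGLE-2 [8, 9]. The generator is *token-only* if the law depends on $v$ alone.

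The main example in [7] is the balanced $m$-ary tree with Greedy sampling [4]. Each node receives the top $m-1$ tokens of a draft row $q$ and one sample from the renormalized remainder $q^\neg$.

**The end-to-end optimum.** A decoder *follows* a generator if each of its passes has the following form. It picks a root $v$ whose proper prefixes are scored, draws a fresh tree $T$ at $v$, and scores $\{vu:u\in T\}$. Define

$$
\mathrm{OPT}=\inf\{\mathbb E N:\ \text{the decoder is lossless for }P\text{ and follows the generator}\}.
$$

These decoders may know the whole target, keep memory and return to earlier roots. They include every round-by-round lossless verifier for the generator, and hence the global joint-OT optimum of [7, Appendix C].

Such a decoder is *streaming* if its successive roots are prefixes of $Y$ of nondecreasing length. All the verifiers in [1–7] are streaming.

**Envelopes.** Draw a tree at $v$, pick a uniform leaf, and extend its string indefinitely by a fixed rule. Let $Q_v(u)$ be the probability that the result begins with $u$. Every node is a prefix of some leaf, so

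$$
\Pr[u\in T]\le L\,Q_v(u). \tag{1}
$$

We call $Q_v$ the *envelope*, and we assume that the decoder can evaluate it. For a deterministic tree this amounts to counting leaves. For a static Greedy topology, $Q_v$ is an explicit mixture with one autoregressive component per leaf.

## 3 Method

### 3.1 Overview

LookBack divides the response into *epochs*. At the start of an epoch it averages the envelopes of the last $D$ roots. The epoch ends when the likelihood ratio of the target to this proposal becomes large, or after $D+1$ tokens.

A tree of the generator rarely contains a whole epoch. Consequently OPT is at least about the number of epochs. LookBack multiplies the likelihood ratio by nearly $K$ in each pass that does not finish the epoch, so it needs about $\lceil\log_K(LD)\rceil$ passes per epoch.

### 3.2 LookBack Algorithm

The parameters are an integer $K\ge1$ and reals $c,G>1$. Put $H=cLD$.

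**Proposal.** For a string $w$ and $0\le i<D$, write $w=v_iz_i$ with $|z_i|=\min\{i,|w|\}$. Define

$$
R_w(u)=\frac1D\sum_{i=0}^{D-1}\frac{Q_{v_i}(z_iu)}{Q_{v_i}(z_i)},
$$

replacing any fraction with zero denominator by $Q_w(u)$. This is an autoregressive law, and

$$
Q_v(zu)\le D\,Q_v(z)\,R_{vz}(u)\qquad\text{whenever }|z|<D. \tag{2}
$$

For balanced Greedy trees with a token-only drafter, we may simply use the rows $\frac1m\big(q^\neg+\sum_{x\in\mathrm{Top}_{m-1}}\delta_x\big)$.

**Epochs.** The empty string is a *boundary*. If $w$ is a boundary, the next boundary along any continuation is the shortest $wu$, with $u$ nonempty, such that

$$
|u|=D+1\qquad\text{or}\qquad P(u\mid w)>H\,R_w(u). \tag{3}
$$

**Allocation Phase.** Let the current output be $y=wz$, where $w$ is its last boundary, and put $R(u)=R_w(zu)/R_w(z)$. The denominator is positive by (3), since $y$ has positive target probability.

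The empty continuation is *live*. A continuation $ux$, with $x\in\Sigma$, is live if $u$ is live and

$$
0<P(ux\mid y)\le G\,R(ux),\qquad yux\text{ is not a boundary},\qquad |yux|<n. \tag{4}
$$

If $u$ is live and $ux$ is not, then $ux$ is an *exit*. For live $u$, set

$$
\tilde p_u=\frac{P(u\mid y)}{G\,R(u)},\qquad
m_u=\sum_{x:\ ux\text{ is an exit}}P(x\mid yu),\qquad
h_u=\frac{\tilde p_um_u}{1-\tilde p_u+\tilde p_um_u}, \tag{5}
$$

with $0/0=0$. The root has weight $1/G$. This leaves room for likelihood ratios up to $G$ without clipping.

**Decision Phase.** Each chain is tested from its deepest live node back to the root.

> **Algorithm 1: one pass of LookBack**
>
> 1. Draw $K$ independent chains of length $D$ from $R$. Score $y$ and its extensions along the chains.
> 2. Compute (5) at the live nodes of each chain.
> 3. Take the chains in order. In each one, visit the live nodes $u$ from the deepest to the root, accepting with probability $h_u$.
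> 4. At the first acceptance, draw $x$ from $P(\cdot\mid yu)$ conditioned on $ux$ being an exit. Append $ux$ and end the pass.
> 5. If nothing is accepted, append nothing.

A pass has budget $KD+1$. Given the proposal rows, verification takes $O(KD|\Sigma|)$ arithmetic operations. Appendix A gives an example.

### 3.3 A Variant for Token-Only Generators

A token-only generator can also be evaluated at roots that have not been reached. Define one proposal $R^\circ$ for the whole response by repeating the following step from the empty string. At the current string $v$, pick $k$ uniformly from $\{0,\dots,D\}$, append $k$ tokens from $Q_v$, and append one uniform token.

The variant runs Algorithm 1 with $R=R^\circ(\cdot\mid y)$ and chains of a length $\ell$ to be chosen. It has no epochs, and the boundary condition in (4) is replaced by $|ux|\le\ell$.

## 4 Theoretical Guarantees

We establish four properties:

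- **Losslessness** of both decoders.
- **An end-to-end guarantee** for every generator and target.
- **Optimality** of that guarantee in the limits specified below.
- **A separation** from streaming verification on the original trees.

The proofs are in Appendices B and C.

**Theorem 1 (Losslessness).** *LookBack and its variant are on-tree decoders. In particular, their output has law $P$ for every target.*

**Theorem 2 (End-to-End Guarantee).** *For every generator with depth at most $D$ and at most $L$ leaves, every target and every $n$, LookBack satisfies*

$$
\mathbb E N\le\frac{c}{c-1}\cdot\frac{\lceil\log_G(cLD)\rceil}{1-(1-1/G)^K}\cdot\mathrm{OPT}.
$$

*With $c=2$ and $G=K+1$, the factor is at most $4\lceil\log(2LD)/\log(K+1)\rceil$.*

**Remark.** The proof uses the generator only through its depth and (1). By averaging envelopes, the theorem also holds against a decoder that chooses among $M$ generators at each pass, with $ML$ in place of $L$.

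**Theorem 3 (Lower Bound).** *Let $r\ge1$ and $\beta\ge2$ be integers with $D\ge\max\{4,2r\}$ and $(8\beta rK)^r\le LD/8$. There is a generator with depth at most $D$ and at most $L$ leaves, reading target features and using $4\beta KD+1$ tokens, with the following property. For every on-tree decoder of budget $KD+1$ and every $J\ge1$, some target and some $n$ give*

$$
\mathrm{OPT}\le J+1,\qquad \mathbb E N\ge(1-1/\beta)(r+1)J.
$$

The decoder in Theorem 3 may score trees of any shape and depth.

For a class of generators over arbitrary vocabularies, define the *optimal ratio at budget $B$* as follows. It is the infimum of all $\rho$ such that every generator in the class has an on-tree decoder of budget $B$ with $\mathbb EN\le\rho\,\mathrm{OPT}$ for all targets and all $n$.

**Corollary 4 (Optimal Ratios).** *Fix $\varepsilon\in(0,1)$. LookBack attains all the following upper bounds.*

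1. *Let $K\to\infty$ and $\log(LD)/\log K\to\lambda$, where $\lambda>1$ is finite and not an integer, and let $D\ge\max\{4,2\lambda\}$. For generators with depth at most $D$ and at most $L$ leaves, the optimal ratio at budget $KD+1$ tends to $\lceil\lambda\rceil$.*
2. *For generators with depth at most $D\le B^{1-\varepsilon}$ and at most $B\ge2$ nodes, the optimal ratio at budget $B$ is at most $4\lceil3/\varepsilon\rceil$.*
3. *In the setting of part 2, if $D\to\infty$ and $D\le B^{1/3-\varepsilon}$, the optimal ratio tends to 2.*

**Theorem 5 (Token-Only Generators).** *Let $B\to\infty$ with $\log(D|\Sigma|)=o(\log B)$. For every token-only generator with at most $B$ nodes and depth at most $D$, the variant with budget $B$ and chain length $O(D\log B)$ achieves*

$$
\mathbb E N\le(1+o(1))(\mathrm{OPT}+1),
$$

*uniformly over generators, targets and $n$.*

LookBack scores different nodes from those of the generator. The last theorem shows that a streaming on-tree decoder must do so to obtain a constant ratio.

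**Theorem 6 (Limits of Verification Alone).** *For every $D\ge72$ there is a prefix-independent drafter on $D+3$ tokens whose balanced binary Greedy tree of depth $D$ has the following properties, for arbitrarily large $n$.*

1. *There is a target on which $\mathbb EN\ge(D/18)\,\mathrm{OPT}$ for every round-by-round lossless verifier whose expected acceptance length at each root is at least that of the Greedy method. This includes Greedy, UniVer and every global joint-OT optimum.*
2. *Every streaming on-tree decoder that follows this generator has $\mathbb EN\ge\frac1{24}\lfloor\sqrt{D/8}\rfloor\,\mathrm{OPT}$ on some target.*

UniVer falls under part 1 because its expected acceptance length is at least Greedy's [7, Theorem 6]. The order $D$ is the worst possible, since $\mathrm{OPT}\ge n/(D+1)$ and these verifiers use at most $n$ passes. For this same generator, Theorem 5 gives $(1+o(1))(\mathrm{OPT}+1)$ passes as $D\to\infty$, with no more nodes per pass.

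## 5 Related Work

**Per-round verification.** SpecTr [3] and the Greedy method [4] study one step. Block Verification [5], Traversal Verification [6] and UniVer [7] coordinate several. Thomas, Hidary and Pal [10] formulate a complete-information linear program, and show that off-path information does not help one chain but can help several. That program and the one in [7] are the closest predecessors of our benchmark. Both optimize a single round.

**Limits on speed.** Yin et al. [11] analyze the total number of rejections of token-wise verification. Kobus and Gündüz [12] relate drafting to channel simulation and Tunstall codes. Pankratov and Alistarh [13] bound deterministic drafting when rows are i.i.d. Pan [14] obtains cross-entropy rates for priority trees and sampled lists on dependent text. Our comparison holds for each target separately and for arbitrary generators.

Zhao and Cai [15] show that a *drafter* can reduce the number of rounds by giving up acceptance length. Theorem 6 exhibits this effect for the verifier, with a fixed drafter that ignores the prefix.

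**Techniques.** The backward test in (5) adapts Block Verification [5]. A root weight below one appears in the analysis of UniVer [7, Lemma 1], and Appendix C of that paper points to the value of unclipped weights. Mixing over roots, and switching between them, follow the experts literature [16]. Cutting a string at a probability threshold is the idea of Tunstall parsing, used in [12, 14]. Charging epochs to an offline competitor is the phase argument from paging [17].

## 6 Conclusion

Solving the global joint-OT problem in every round can lose a factor proportional to the tree depth. Redrafting from the envelopes of recent roots removes this loss, up to a constant when $D\le B^{1-\varepsilon}$. At equal node budgets, with $D\to\infty$ and $D\le B^{1/3-\varepsilon}$, the worst-case value of complete information tends to a factor of 2.

**Limitations and Future Work.** We count only target passes and report no experiments. The proposal may require $D$ envelope evaluations per drafted token, and envelopes of randomized dynamic trees may be expensive to compute. The sharp constants are asymptotic and say little about the 63-node trees used in [7]. For streaming on-tree decoders that keep the binary Greedy tree, the best ratio lies between $\Omega(\sqrt D)$ and $O(D)$, and we have not determined it.

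## A A Worked Example

Take the rows $P=(0.3,0.4,0.3)$ and $q=(0.6,0.3,0.1)$ over $(\mathtt a,\mathtt b,\mathtt c)$ from [7], with a binary Greedy tree of depth 2. The proposal row is $(1/2,3/8,1/8)$, so the one-token ratios are $0.6$, $16/15$ and $2.4$. Let $c=G=2$, and suppose that a chain at the start of an epoch is $\mathtt{ba}$.

| Node $u$ | $\tilde p_u$ | Exit tokens | $h_u$ |
|---|---|---|---|
| $\mathtt{ba}$ | $8/25$ | all | $8/25$ |
| $\mathtt b$ | $8/15$ | $\mathtt c$ | $12/47$ |
| root | $1/2$ | $\mathtt c$ | $3/13$ |

Averaged over its second token, a chain through $\mathtt b$ reaches the test at $\mathtt b$ with probability $47/75$. One chain therefore returns $\mathtt{bc}$ with probability $\frac38\cdot\frac{47}{75}\cdot\frac{12}{47}=0.06=P(\mathtt{bc})/G$.

## B Gap to the End-to-End Optimum

This appendix proves Theorem 6.

**Setup.** The tokens are $\mathtt a,\mathtt b_0,\dots,\mathtt b_D,\mathtt e$. The draft row is

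$$
q(\mathtt a)=\tfrac12,\qquad q(\mathtt b_j)=2^{-j-1}\ \ (1\le j\le D),\qquad q(\mathtt b_0)=2^{-D-1},\qquad q(\mathtt e)=0.
$$

Every internal node has the child $\mathtt a$. Its other child is $\mathtt b_j$ with probability $2^{-j}$ for $j\ge1$. A string ending in $\mathtt e$ can be scored only as a root.

We describe a target by a word. The symbol $*$ denotes a position with row $q$, and a token denotes the point mass on that token. Strings of probability zero have the row $\delta_{\mathtt a}$. There are no features.

Two lossless rounds are available to a verifier that knows the target.

*Walking.* If the word ahead begins with $*^t$, where $1\le t\le D+1$, follow a uniformly random child $t-1$ times and draw one more token from $q$. This emits $t$ i.i.d. tokens from $q$.

*Crossing.* Suppose the word ahead begins with $*^kw\mathtt e$, where $w$ is a word over $\mathtt a,\mathtt b_1,\dots,\mathtt b_D$ and $k+|w|\le D$. Let $s$ be the sum of the subscripts in $w$. Below each of the $2^k$ nodes at depth $k$, the word $w$ is drafted with probability $2^{-s}$. These events are independent of each other and of the first $k$ levels.

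If any of them occurs, choose such a node uniformly and emit its path, then $w$, then $\mathtt e$. The chosen position in the tree is uniform and independent of the first $k$ levels, so the path is i.i.d. from $q$. If none occurs, emit one token from the root row. The round is lossless and fails with probability at most $\exp(-2^{k-s})$. After a failure, at most $D$ one-token rounds complete the word.

**Proof of part 1.** Put $j=\lfloor D/3\rfloor$, and let the target consist of $J$ periods

$$
*^{D+1}\,\mathtt b_1^{\,j}\,\mathtt e .
$$

Walk until $2j$ stars remain, and then cross. A period costs at most $2+D\exp(-2^j)\le3$ rounds in expectation, so $\mathrm{OPT}\le3J$.

Every verifier begins a round at the start of each period. At a star, the Greedy acceptance rate is $q(\mathtt a)+\sum_x\min\{q(x),q^\neg(x)\}=1$; see [4] or [7, Eq. (2)]. A verifier that accepts at least as much must therefore accept $D$ tokens almost surely, and it emits all the stars.

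Each later round in the period emits at most $\sum_{t\ge0}2^{-t}=2$ tokens in conditional expectation. By Wald's inequality, the remaining $j+1$ tokens cost at least $(j+1)/2\ge D/6$ rounds in expectation. Hence $\mathbb EN\ge JD/6\ge(D/18)\,\mathrm{OPT}$. ∎

**Proof of part 2.** Put $g=\lfloor\sqrt{D/8}\rfloor\ge3$. Independently for each of $J$ periods, draw $i$ uniformly from $\{1,\dots,g\}$. Set $\kappa=4gi$ and $f=D-\kappa-3g-1\ge0$. The period is

$$
*^{D}\,\mathtt a^{f}\,\mathtt b_\kappa\,\mathtt b_1^{\,g}\,\mathtt e\,\mathtt a^{\kappa}\,\mathtt e .
$$

Its length does not depend on $i$.

A verifier that knows $i$ walks until $\kappa+2g$ stars remain, crosses to the first $\mathtt e$, and emits $\mathtt a^\kappa\mathtt e$ in one more round. This costs at most $3+D\exp(-2^g)\le4$ rounds in expectation. Thus $\mathrm{OPT}\le4J$.

Now fix a streaming on-tree decoder and one period. Its history before the period is independent of $i$. Label each root by the number $k$ of stars remaining in the period. The labels start at $D>\kappa+4g$ and never increase.

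A pass with $k>\kappa+4g$ has $k+f>D$. It therefore sees the same records as it would under the reference word $*^D\mathtt{aaa}\cdots$. Run the decoder on this reference word with the same randomness. The two runs agree up to and including the choice of the first root with $k\le\kappa+4g$.

The $g$ windows $(4gi,4gi+4g]$ are disjoint, and the reference run is independent of $i$. With probability at least $1/2$, none of its first $\lfloor g/2\rfloor$ roots has a label in the true window. So, with probability at least $1/2$, one of the following holds in the actual run:

- At least $\lfloor g/2\rfloor$ passes have $k>\kappa+4g$.
- There are fewer such passes, and the next root has $k\le\kappa$.

The second event is determined when that root is chosen. Condition on the history at this moment, and consider the $g+1$ positions occupied by $\mathtt b_\kappa\mathtt b_1^g$. For each of them, the decoder must still score a positive-probability string that ends there.

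From a root before $\mathtt b_\kappa$, a pass reaches $\mathtt b_\kappa\mathtt b_1^t$ along such a string with probability at most $2^{k-\kappa-t}\le2^{-t}$. From a root within this block, it reaches $t$ further positions with probability at most $2^{-t}$. Each pass thus covers at most two of the positions in conditional expectation. By Wald's inequality, at least $(g+1)/2$ more passes are needed in expectation.

A period therefore costs at least $\frac12\lfloor g/2\rfloor\ge g/6$ passes in expectation. Some fixed choice of the indices gives $\mathbb EN\ge Jg/6\ge(g/24)\,\mathrm{OPT}$. ∎

## C Proofs of the Remaining Theorems

### C.1 Losslessness

**Lemma 7.** *A pass appends something with probability $\theta=1-(1-1/G)^K$. Given that it does, it appends each exit $ux$ with probability $P(ux\mid y)$.*

*Proof.* Consider one chain, conditioned to pass through a live node $u$. We claim that it accepts at or below $u$ with probability $\tilde p_u$, and exactly at $u$ with probability $\tilde p_um_u$.

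The live set is finite, and no live string is longer than a chain. We may therefore use induction from the deepest live nodes. The probability of accepting strictly below $u$ is

$$
\sum_{x:\ ux\text{ live}}\frac{R(ux)}{R(u)}\,\tilde p_{ux}
=\tilde p_u\sum_{x:\ ux\text{ live}}P(x\mid yu)
=\tilde p_u(1-m_u).
$$

The test at $u$ is reached with probability $1-\tilde p_u+\tilde p_um_u$. By (4), $\tilde p_u\le1$, so $h_u\in[0,1]$. Multiplying by $h_u$ gives $\tilde p_um_u$, and the claim follows.

The chain thus returns an exit $ux$ with probability

$$
R(u)\,\tilde p_u\,P(x\mid yu)=P(ux\mid y)/G.
$$

Every infinite continuation has exactly one exit as a prefix, so these probabilities sum to $1/G$. The $K$ chains are independent, which proves the lemma. ∎

*Proof of Theorem 1.* The proposal uses only records of proper prefixes of $y$, all of which have been scored. The quantities (5) at $u$ additionally use only the rows from $y$ to $yu$, which are scored in the current pass.

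By Lemma 7, a successful pass has the same law as sampling from the target until the first exit. A failed pass changes nothing. Concatenating the successful passes gives $Y\sim P$. ∎

If $S$ is the number of successful passes, Lemma 7 also gives

$$
\mathbb EN=\mathbb ES/\theta. \tag{6}
$$

### C.2 The End-to-End Guarantee

Let $\Phi(Y)$ be the number of boundaries among the proper prefixes of $Y$. For a fixed target and generator, $\mathbb E\Phi$ is the same for all lossless decoders.

**Lemma 8.** $\mathbb E\Phi\le\frac{c}{c-1}\,\mathrm{OPT}$.

*Proof.* Fix a root $v$. For $t\ge0$, let $A_t$ be the set of strings $u$ with $|u|\le D$ such that $vu$ is the $(t+1)$-th boundary on the path from $v$ to $vu$, endpoints included. Each $A_t$ is prefix-free, so $Q_v(A_0)\le1$.

Let $t\ge1$ and $z\in A_{t-1}$, and consider the strings $u$ with $zu\in A_t$. If there are any, then $|z|<D$. They form a prefix-free set and have length at most $D$, so they satisfy the second condition in (3). By (2),

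$$
\sum_uQ_v(zu)
\le D\,Q_v(z)\sum_uR_{vz}(u)
\le\frac DH\,Q_v(z)\sum_uP(u\mid vz)
\le\frac{Q_v(z)}{cL}.
$$

Hence $Q_v(A_t)\le(cL)^{-t}$.

Let $C(T)$ be the largest number of boundaries on a root-to-node path of a fresh tree $T$ at $v$. By (1) and a union bound,

$$
\Pr[C(T)\ge t+1]\le L(cL)^{-t}\le c^{-t}\qquad(t\ge1).
$$

It follows that $\mathbb EC(T)\le c/(c-1)$ at every root.

Take any lossless decoder that follows the generator, with trees $T_1,\dots,T_N$. Every boundary counted by $\Phi$ lies in some $T_j$. Those in the same tree lie on one path, because they are all prefixes of $Y$. Thus $\Phi\le\sum_{j\le N}C(T_j)$. Each tree is fresh given the past and its root, so $\mathbb E\Phi\le\frac c{c-1}\mathbb EN$. Now take the infimum over decoders. ∎

*Proof of Theorem 2.* Within an epoch that starts at $w$, track the ratio $W=P(z\mid w)/R_w(z)$ of the current output $wz$. Initially $W=1$.

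Consider a successful pass that ends neither the epoch nor the response. Its output has positive target probability, so it must violate the upper bound in the first condition of (4). The pass therefore multiplies $W$ by more than $G$. By (3), it leaves $W\le H$.

There are at most $\lceil\log_GH\rceil-1$ such passes in an epoch, followed by one final successful pass. Hence $S\le\lceil\log_GH\rceil\,\Phi$. Combining this with (6) and Lemma 8 proves the main bound. For $G=K+1$ we have $\theta=1-(1+1/K)^{-K}\ge1/2$, which gives the last statement. ∎

### C.3 The Lower Bound

*Proof of Theorem 3.* Put

$$
d=\lfloor D/4\rfloor,\qquad \ell=\lfloor D/(2r)\rfloor,\qquad k=8\beta rK,\qquad V=4\beta KD,
$$

and let $\Sigma=\{0,\dots,V\}$. Then $k\le V$, $\ell\ge D/(4r)$ and $k^r\le dL$. Partition $\{1,\dots,k\}^r$ into $d$ groups of size at most $L$, allowing empty groups.

**The target.** Draw a string $Y$ consisting of $J$ independent periods and a final 0. A period is

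$$
0^d\;z\;x_10^{\ell-1}\cdots x_r0^{\ell-1},
$$

where $z$ is uniform on $\{1,\dots,V\}$, each $x_j$ is uniform on $\{1,\dots,k\}$, and all are independent. The target emits $Y$ with probability one.

The prefix of $Y$ at the start of a period carries that period's $z$ as a feature. There are no other features. All strings that are not proper prefixes of $Y$ have the row $\delta_0$.

**The generator.** Consider a root that lies $i$ positions into a period, with $1\le i\le d$. The generator reads $z$ from the record at the start of the period. It proposes the paths

$$
0^{d-i}\;z\;x_10^{\ell-1}\cdots x_r0^{\ell-1}\;0^d,\qquad (x_1,\dots,x_r)\text{ in group }i.
$$

This tree has at most $L$ leaves and depth at most $2d+r\ell\le D$. At all other roots, or if the feature is absent or the group is empty, the generator proposes $0^D$.

A decoder that knows $Y$ uses one pass to reach the first block of zeros. In each period it then roots a tree at the position whose group contains the true $(x_1,\dots,x_r)$. That tree covers the rest of the period and the next block of zeros. Hence $\mathrm{OPT}\le J+1$.

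**On-tree decoders.** Place checkpoints at length 0, after each $z$, and after each block $x_j0^{\ell-1}$. There are $(r+1)J$ pairs of consecutive checkpoints. For a checkpoint $t$, let $X(t)$ be the first pass that scores $Y_{1:t}$. The function $X$ is nondecreasing and at most $N$.

Let $t<t'$ be consecutive checkpoints. Before pass $X(t)$, neither $Y_{1:t}$ nor any extension of it has been scored. The set chosen for that pass is therefore determined by the decoder's coins and the records of the proper prefixes of $Y_{1:t}$. In particular, this set and $Y_{1:t}$ are jointly independent of the random token between $t$ and $t'$.

The set has at most $KD+1\le2KD$ strings. There are two cases.

- If the random token is $z$, the set contains $Y_{1:t'}$ with probability at most $2KD/V\le1/\beta$.
- If it is $x_j$, covering one of its values up to length $t'$ takes $\ell$ new strings, and different values require disjoint strings. At most $2KD/\ell\le8rK$ of the $k$ values are covered, so the probability is again at most $1/\beta$.

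Thus $\Pr[X(t')>X(t)]\ge1-1/\beta$. Summing over pairs gives $\mathbb EN\ge(1-1/\beta)(r+1)J$ on average over the target, and hence for some fixed target. ∎

### C.4 The Optimal Ratios

*Proof of Corollary 4.* For part 1, take $c=\ln K$ and $G=K/\ln K$. Then $\theta\ge1-1/K$ and $\log_G(cLD)\to\lambda$, so Theorem 2 gives $\lceil\lambda\rceil+o(1)$. For the converse, take $r=\lfloor\lambda\rfloor$ and $\beta=\lceil\ln K\rceil$. Eventually $(8\beta rK)^r=K^{r+o(1)}\le LD/8$. Apply Theorem 3 and let $J\to\infty$.

For part 2, take $L=B$ and $K=\lfloor(B-1)/D\rfloor$. Then $KD+1\le B$, $K+1\ge B/D\ge B^\varepsilon$ and $2LD\le B^3$. The last statement of Theorem 2 applies.

For part 3, use these $L$ and $K$, with $c$ and $G$ as in part 1. Eventually $cLD\le B^{4/3-\varepsilon}\ln B\le G^2$, so the ratio is at most $2+o(1)$.

For the converse, apply Theorem 3 with

$$
r=1,\qquad \beta=\lfloor D/128\rfloor,\qquad L=\lfloor(B-1)/D\rfloor,\qquad K=2L.
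$$

Here $8\beta K\le LD/8$. The generator has at most $LD+1\le B$ nodes, and the theorem covers all decoders of budget $B\le KD+1$. As $J\to\infty$, the lower bound on the ratio tends to $2(1-1/\beta)=2-o(1)$. ∎

### C.5 Token-Only Generators

Here $P$ and $R^\circ$ denote laws on $\Sigma^n$. The law $R^\circ$ has full support.

**Lemma 9.** $\mathrm{KL}(P\,\|\,R^\circ)\le\mathrm{OPT}\cdot\ln\big(4L(D+1)|\Sigma|\big)$.

*Proof.* Take a lossless decoder that follows the generator and has finite expected cost. Suppose that it outputs $y$ after $k$ passes.

Select a pass that scored $y_{1:n-1}$. If its root has length $s>0$, select an earlier pass that scored $y_{1:s-1}$, and continue in this way. We obtain passes $j_1<\dots<j_m\le k$ and a segmentation $0=s_1<\dots<s_{m+1}=n$. Pass $j_i$ has root $y_{1:s_i}$ and scores $y_{1:s_{i+1}-1}$. In particular, $s_{i+1}-s_i\le D+1$.

Fix the pass indices and the segmentation. Since the trees are fresh, (1) bounds the probability of this event by

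$$
\prod_{i=1}^mL\,Q_{y_{1:s_i}}\big(y_{s_i+1:s_{i+1}-1}\big).
$$

This product equals $(L(D+1)|\Sigma|)^m$ times the probability that $R^\circ$ generates $y$ with this segmentation. There are at most $2^k$ choices of pass indices, and $m\le k$. Summing over segmentations gives

$$
\pi(y,k):=\Pr[Y=y,\ N=k]\le\big(2L(D+1)|\Sigma|\big)^kR^\circ(y).
$$

Writing $\mathrm{Ent}$ for entropy in nats, we obtain

$$
\mathrm{KL}(P\,\|\,R^\circ)
=\mathbb E\ln\frac{\pi(Y,N)}{R^\circ(Y)}+\mathrm{Ent}(N\mid Y)
\le\mathbb EN\,\ln\big(2L(D+1)|\Sigma|\big)+\mathrm{Ent}(N).
$$

Gibbs' inequality against the distribution $(2^{-k})_{k\ge1}$ gives $\mathrm{Ent}(N)\le\mathbb EN\ln2$. Taking the infimum over decoders proves the lemma. ∎

*Proof of Theorem 5.* Take $L=B$ and

$$
c=\lceil\ln B\rceil,\qquad \ell=c(D+1),\qquad K=\lfloor(B-1)/\ell\rfloor,\qquad G=K/c.
$$

A pass then has budget $B$. Moreover, $\theta\ge1-e^{-c}\to1$ and $\ln G=(1-o(1))\ln B$.

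Let $\Lambda_i=P(u\mid y)/R^\circ(u\mid y)$, where $u$ is the string that the $i$-th successful pass appends to $y$. These ratios multiply to $P(Y)/R^\circ(Y)$. By Lemma 7, $\mathbb E[1/\Lambda_i\mid\text{past}]\le1$. Also,

$$
\ln\Lambda_i\ge\mathbf 1\{\Lambda_i>G\}\ln G-1/\Lambda_i .
$$

A successful pass with $\Lambda_i\le G$ either appends $\ell+1$ tokens or ends the response. Since $\mathrm{OPT}\ge n/(D+1)$, there are at most $n/\ell+1\le\mathrm{OPT}/c+1$ such passes. Summing the last display and taking expectations gives

$$
\mathrm{KL}(P\,\|\,R^\circ)\ge\big(\mathbb ES-\mathrm{OPT}/c-1\big)\ln G-\mathbb ES.
$$

Together with (6) and Lemma 9, this yields

$$
\mathbb EN\le\frac{\mathrm{OPT}\,\ln\big(4B(D+1)|\Sigma|\big)+(\mathrm{OPT}/c+1)\ln G}{\theta\,(\ln G-1)}
\le(1+o(1))(\mathrm{OPT}+1).
$$

The $o(1)$ term depends only on $B$, $D$ and $|\Sigma|$. ∎
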